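# A short convergence analysis of a derivative-free method for bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theory of Bojovic's line search methods for box-constrained bilevel problems with an inexact lower-level oracle. For smooth objectives, the main theorem bounds the reduced gradient in terms of the stepsizes and concludes that it tends to zero. We replace its six-case proof by a single application of the mean value theorem.

The theorem is false as printed: we give counterexamples to both conclusions. For the printed algorithm and hypotheses, we prove the bound with one denominator corrected. We then recover both conclusions in full after a one-line change, either to the algorithm or to the oracle tolerance. The companion theorem for nonsmooth objectives needs no correction, and we prove it at full strength in a few lines.

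**Keywords.** Bilevel programming, derivative-free line search, inexact oracle, box constraints.

# Chapter 1. Introduction

We consider the problem

$$\min_{x\in\mathcal F}\ F(x):=f(x,y(x)),\qquad y(x)=\arg\min_{z\in\mathcal G} g(x,z),\tag{1.1}$$

where $\mathcal F\subseteq\mathbb R^n$ is a box and, at iteration $k$, the point $y(x)$ is known up to an error $\epsilon_k$. For smooth $F$, the thesis [1] uses a coordinate line search called DSS. Let $M_k$ and $m_k$ be its largest and smallest tentative stepsizes. The main theorem [1, Proposition 3.1.3] asserts that, for some constants $c_1,c_2>0$,

$$\|\nabla^{red}F(x_k)\|\le c_1M_k+\frac{c_2L_f\epsilon_k}{m_k}\qquad\forall k\ge n,\tag{1.2}$$

and that

$$\|\nabla^{red}F(x_k)\|\to0.\tag{1.3}$$

Both assertions can fail, because a step shortened by a bound may be swamped by the oracle error (Section 3.1.2). We therefore cannot prove the statement exactly as printed. Proposition 3.1.2 gives a valid estimate for the unmodified method, and Corollary 3.1.1 gives (1.2) and (1.3) under either of two small repairs.

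DSS goes back to Lucidi and Sciandrone [2], who also study noise. The closest recent proofs concern exact function values: [3, Proposition 3.2] without constraints, and [4, Theorem 1] on a box. The proofs in [1] and [4] each distinguish six cases, according to where a coordinate lies and whether it has moved. We instead fix the downhill direction first and then select one trial point. A signed step lets accepted and rejected points share one inequality, so boundary and interior coordinates are treated together.

The ingredients are known. Bounding a derivative through a rejected step is classical [5]. Accepted steps are used for the same purpose in [1, 3, 4], and the $\sqrt n$ displacement estimate appears in [3, 4]. Related estimates for a fixed-accuracy oracle, at unsuccessful iterations, are in [7, 9].

For nonsmooth $F$, the proofs of [1, Proposition 3.2.5] and of the recent [8, Theorem 1] rely on a lemma about projected directions [6, Lemma 2.6]. We keep their outline, but nonexpansiveness of the projection makes the lemma unnecessary. No result from these works is used in our proofs. The nonlinear constraints of [1, Chapter 4] are not treated.

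# Chapter 2. Background and Preliminaries

Fix $\theta,\delta\in(0,1)$, $\gamma>0$ and $\epsilon\ge0$. The following hypotheses are those of [1].

**Assumption 1.** *The lower-level minimizer $y(x)$ is unique for each $x$.*

**Assumption 2.** *The function $f$ is bounded below by $f_{low}$ and is $L_f$-Lipschitz in $y$.*

**Assumption 3.** *Each value $\tilde F(x)=f(x,\tilde y(x))$ used at iteration $k$ satisfies $\|\tilde y(x)-y(x)\|\le\epsilon_k:=\theta^{2k}\epsilon$.*

These three hold throughout. The oracle's answer at a point may depend on the iteration. We add one of the next two in each section.

**Assumption 4.** *$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.*

**Assumption 5.** *$F$ is $L_F$-Lipschitz.*

At iteration $k$, a trial point $z$ with step $t>0$ is *accepted* if $\tilde F(z)\le\tilde F(x_k)-\gamma t^2$, and *rejected* otherwise. Each of the two values has error at most $L_f\epsilon_k$, so

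$$z\text{ accepted}\ \Longrightarrow\ F(z)-F(x_k)\le-\gamma t^2+2L_f\epsilon_k,\tag{2.1}$$

$$z\text{ rejected}\ \Longrightarrow\ F(z)-F(x_k)\ge-\gamma t^2-2L_f\epsilon_k.\tag{2.2}$$

As in the asymptotic analysis of [1], no positive lower bound is imposed on the stepsizes.

# Chapter 3. The box constrained case

Let $\mathcal F=\{x:l\le x\le u\}$, where $l<u$ and infinite bounds are allowed. Superscripts denote coordinates.

## 3.1 Smooth objective

In this section Assumption 4 holds. The reduced gradient is

$$\nabla_i^{red}F(x)=\begin{cases}\max\{\nabla_iF(x),0\}&\text{if }x^i=u^i,\\ \min\{\nabla_iF(x),0\}&\text{if }x^i=l^i,\\ \nabla_iF(x)&\text{otherwise.}\end{cases}$$

A point $\bar x\in\mathcal F$ is *stationary* if $\nabla F(\bar x)^T(z-\bar x)\ge0$ for all $z\in\mathcal F$. The room available along $v$ is $r(x,v)=\sup\{t\ge0:x+tv\in\mathcal F\}$, and steps are truncated by the rule $T(a,r)=\min\{a,r\}$.

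> **Algorithm DSS**
>
> **Data.** $x_0\in\mathcal F$; $\tilde\alpha_0^i>0$ and $d_i=e_i$ for $i=1,\dots,n$.
>
> For $k=0,1,\dots$, with $i=(k\bmod n)+1$:
>
> **Step 1.** For $v=d_i$ and then $v=-d_i$, let $t=T(\tilde\alpha_k^i,r(x_k,v))$. If $t>0$ and $x_k+tv$ is accepted, set $d_i=v$ and go to Step 3.
>
> **Step 2** (failure). Set $\alpha_k=0$ and $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$, and go to Step 4.
>
> **Step 3** (expansion). While $t<r(x_k,d_i)$ and $x_k+t'd_i$ is accepted for $t'=T(t/\delta,r(x_k,d_i))$, replace $t$ by $t'$. Then set $\alpha_k=\tilde\alpha_{k+1}^i=t$.
>
> **Step 4.** Set $x_{k+1}=x_k+\alpha_kd_i$, and keep the other tentative stepsizes.

Write $M_k=\max_i\tilde\alpha_k^i$, $m_k=\min_i\tilde\alpha_k^i$ and $\sigma=\min\{\theta,\delta\}$.

### 3.1.1 Convergence Analysis

We begin with the standard fact that the stepsizes vanish.

**Proposition 3.1.1.** *Every expansion terminates, $\alpha_k\to0$, and $M_k\to0$.*

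*Proof.* By (2.1) and $F\ge f_{low}$, the steps accepted in one iteration are bounded. Each expansion multiplies $t$ by $1/\delta$ or reaches the boundary, so there are finitely many.

Summing $F(x_{k+1})-F(x_k)\le-\gamma\alpha_k^2+2L_f\epsilon_k$ gives $\sum_k\alpha_k^2<\infty$. At each visit, a tentative stepsize is multiplied by $\theta$ or reset to $\alpha_k$. If it is reset finitely often, it decays geometrically. Otherwise it is eventually bounded by its latest reset value, which tends to zero. □

Let $\mu_k$ be the smallest positive number among $\tilde\alpha_k^i$, $x_k^i-l^i$ and $u^i-x_k^i$, for $i=1,\dots,n$. Thus $\mu_k=m_k$ unless some coordinate lies at a positive distance less than $m_k$ from a bound. The main estimate is (1.2) with $\mu_k$ in place of $m_k$.

**Proposition 3.1.2.** *For every $k\ge n$,*

$$\|\nabla^{red}F(x_k)\|\le\sqrt n\left(\frac{\gamma+L\sqrt n}{\sigma}\,M_k+\frac{2L_f\epsilon_k}{\theta^{2n}\mu_k}\right).\tag{3.1}$$

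*Proof.* Fix $i$ with $\nabla_i^{red}F(x_k)\ne0$, and choose $v\in\{e_i,-e_i\}$ with $\nabla F(x_k)^Tv<0$. By the definition of the reduced gradient,

$$|\nabla_i^{red}F(x_k)|=-\nabla F(x_k)^Tv\qquad\text{and}\qquad r(x_k,v)>0.$$

Let $j\in\{k-n,\dots,k-1\}$ be the last iteration that visited coordinate $i$. We select one of its trial points, written $x_j+sv$.

- If iteration $j$ moved along $-v$, take the accepted point $x_{j+1}$. Then $s=-\tilde\alpha_k^i$.
- Otherwise $x_{j+1}=x_j+\alpha_jv$, and $r(x_j,v)=\alpha_j+r(x_k,v)>\alpha_j$. The search along $v$ stopped short of the boundary, so it ended with a rejected point, which we take. Then $s=T(b,r(x_j,v))$, where $b=\tilde\alpha_k^i/\theta$ after a failure and $b=\tilde\alpha_k^i/\delta$ after a success.

Either way, $\mu_k\le|s|\le M_k/\sigma$, and the segment $S=[x_j,x_j+sv]$ contains $x_{j+1}$. Divide (2.1) by $s<0$, or (2.2) by $s>0$. The mean value theorem gives $\xi\in S$ with

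$$\nabla F(\xi)^Tv=\frac{F(x_j+sv)-F(x_j)}{s}\ge-\gamma|s|-\frac{2L_f\epsilon_j}{|s|}.$$

Since $x_k^i=x_{j+1}^i$, we have $|\xi^i-x_k^i|\le|s|$. Each coordinate $h\ne i$ moves at most once between $x_j$ and $x_k$, and then by $\tilde\alpha_k^h\le M_k$. Hence $\|\xi-x_k\|\le\sqrt n\,M_k/\sigma$, and Assumption 4 yields

$$|\nabla_i^{red}F(x_k)|\le\frac{\gamma+L\sqrt n}{\sigma}\,M_k+\frac{2L_f\epsilon_j}{|s|}.\tag{3.2}$$

Now use $\epsilon_j\le\theta^{-2n}\epsilon_k$ and $|s|\ge\mu_k$, and take the Euclidean norm over $i$. □

To obtain (1.2) and (1.3), one can either avoid very short steps or evaluate them more accurately. Both devices have precedents: trial points are snapped to a nearby boundary in [10], and the tolerance is tied to the stepsize in [8].

**Corollary 3.1.1.** *Make either one of the following changes.*

*(a) Keep the assumptions, and use the truncation rule $T(a,r)=a$ if $r\ge2a$, and $T(a,r)=r$ otherwise.*

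*(b) Keep the algorithm, and compute both values in a test with step $t$ at iteration $k$ to tolerance $\min\{\epsilon_k,\ \epsilon\theta^kt/m_0\}$.*

*Then (1.2) and (1.3) hold, and every accumulation point of $\{x_k\}$ is stationary.*

*Proof.* (a) The new rule satisfies $\min\{a,r\}\le T(a,r)\le\min\{2a,r\}$. The two proofs above therefore apply with $|s|\le2M_k/\sigma$, and (3.1) holds with its first term doubled.

After a successful step, the distance from the moved coordinate to each of its bounds is zero or at least $\alpha_k=\tilde\alpha_{k+1}^i$. A failure only reduces a tentative stepsize. By induction, every positive distance from $x_k^i$ to a bound is at least $\kappa\tilde\alpha_k^i$, where $\kappa=\mu_0/M_0\le1$. Thus $\mu_k\ge\kappa m_k$, which gives (1.2).

A successful step has $\alpha_k\ge\mu_k$, so the same observations give $\mu_{k+1}\ge\theta\mu_k$. Hence $\epsilon_k/\mu_k\le\epsilon\theta^k/\mu_0\to0$, which gives (1.3).

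(b) The last term of (3.2) is now replaced by $2L_f\epsilon\theta^j/m_0\le2L_f\epsilon\theta^{k-n}/m_0$. This gives (1.3). It also gives (1.2), because the arithmetic-geometric mean inequality implies

$$\frac{2\epsilon\theta^k}{m_0}\le\frac{\epsilon\,m_k}{m_0^2}+\frac{\epsilon\theta^{2k}}{m_k}\le\frac{\epsilon}{m_0^2}M_k+\frac{\epsilon_k}{m_k}.$$

Finally, let $\bar x$ be an accumulation point, and let $v=\pm e_i$ satisfy $r(\bar x,v)>0$. For $x_k$ near $\bar x$ we have $r(x_k,v)>0$, so $-\nabla F(x_k)^Tv\le\|\nabla^{red}F(x_k)\|$. By (1.3), $\nabla F(\bar x)^Tv\ge0$. Every $z-\bar x$ with $z\in\mathcal F$ is a nonnegative combination of such vectors $v$. □

Change (a) has no effect when $\mathcal F=\mathbb R^n$. Change (b) has no effect when $\epsilon=0$, or on a run in which no step is truncated, since then $t\ge\theta^km_0$ in every test. In these situations the corollary is the printed theorem itself.

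### 3.1.2 Necessity of a Correction

The proofs above do not depend on this subsection.

The argument in [1] has two gaps. Its inequalities (3.12) and (3.13) assume that rejected steps were not truncated. Its last paragraph needs $\epsilon_k/m_k\to0$, which truncated accepted steps can prevent. Neither gap can be filled.

**Proposition 3.1.3.** *For every $\theta\in(0,1)$, there are instances satisfying Assumptions 1–4, and runs of the unmodified Algorithm DSS, in which respectively*

*(i) the iterates converge to a nonstationary point, and (1.3) fails;*

*(ii) no constants $c_1,c_2$ satisfy (1.2).*

*Proof.* Take $\mathcal F=[0,\infty)$, $\mathcal G=\mathbb R$, $g(x,z)=z^2$ and $f(x,y)=|y|\pm\arctan x$. Then $y(x)=0$, $L_f=1$, and $F=\pm\arctan$ is 1-Lipschitz. Set

$$\gamma=1,\qquad\epsilon=12,\qquad\delta=\frac1{2-\theta^9},\qquad x_0=0,\qquad\tilde\alpha_0=\theta^6.$$

At iteration $k$, let the oracle answer $\epsilon_k/2$ at $x_k$, and either $0$ or $\epsilon_k$ at each trial point. If $t\le2\theta^{2k}$, then $t+t^2\le\epsilon_k/2$, so the answer $0$ forces acceptance and the answer $\epsilon_k$ forces rejection. We may thus prescribe the outcome of every such test. We describe runs by their states $(x_k,\tilde\alpha_k)$, rejecting every trial not needed for the displayed move.

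(i) Suppose the state at iteration $k$ is $(0,s)$ with $s\le\theta^{2k+6}$. Perform the four iterations

$$(0,s)\to(s,s)\to(2s,s)\to(\theta^9s,\ s/\delta)\to(0,\ \theta^9s).\tag{3.3}$$

The third move expands once, and the fourth is truncated. All trial steps are at most $2s\le2\theta^{2(k+3)}$, so these outcomes can be prescribed. The cycle multiplies $s/\theta^{2k}$ by $\theta$, so it can be repeated forever, and then $x_k\to0$. For $F=-\arctan$, the limit is not stationary and $\nabla^{red}F(x_k)\to-1$.

(ii) Take $F=\arctan$. Since $F$ is increasing, the answer $\epsilon_k$ rejects a step of any length to the right. Given $p\ge1$, repeat (3.3) until the state at some iteration $k$ is $(0,s)$ with $s\le\frac12\theta^{2k+2p+14}$. As $1<1/\delta<2$, some $b=s\delta^{-N}$ with $N\in\mathbb N$ satisfies $\frac12\theta^{2k+6}<b\le\theta^{2k+6}$. Perform

$$(0,s)\to(s,s)\to(s+b,b)\to(s,b)\xrightarrow{\ p\text{ failures}\ }(s,\theta^pb)\to(0,s).$$

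The first three iterations use steps at most $2b$. In the others, the step to the left equals $s$, because $s<\theta^pb$. All the outcomes can therefore be prescribed, and (3.3) can resume at iteration $k+p+4$.

At iteration $q=k+p+3$ the state is $(s,\theta^pb)$, so

$$|\nabla^{red}F(x_q)|\ge\tfrac12,\qquad M_q\le\theta^p,\qquad\epsilon_q/m_q\le24\,\theta^p.$$

Doing this for $p=1,2,\dots$ in one run rules out (1.2). □

**Remark 3.1.1.** The failure in (i) persists if $\tilde y$ must be one fixed function. Take $\theta=\frac12$ and $\epsilon=12\theta^{-12}$. Add two unconstrained variables $w_1,w_2$, and add $4(w_1^2+w_2^2)$ to $f$. The original variable will follow run (i) built with $\theta^3$ in place of $\theta$, and we use the $\delta$ of that run. The run has no failures, and its oracle answers at iteration $k=0,3,6,\dots$ are at most $12\theta^{2k}$.

With exact values, each new variable repeats the pattern

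$$(w,\tfrac32|w|)\to(-\tfrac12w,\tfrac32|w|)\to(-\tfrac12w,\tfrac34|w|).$$

Every test in this pattern is decided with margin at least $t^2/3$, and $t$ is at least $\theta^k$ times the initial stepsize. For large initial $|w|$, errors allowed by Assumption 3 therefore change no outcome.

Start $w_1$ and $w_2$ in opposite phases. Each visit to the original variable then takes place on a new line $\{(w_1,w_2)=\text{const}\}$. After six more iterations both $|w_1|$ and $|w_2|$ have decreased, so that line is never queried again. Define $\tilde y$ by the answers of run (i) at the points used in these visits, and as $0$ elsewhere. This function satisfies Assumption 3, and the iterates converge to the nonstationary origin.

## 3.2 Nonsmooth objective

Assumption 5 now replaces Assumption 4. Let $P$ be the projection onto $\mathcal F$. It clips each coordinate to an interval, so $\|P(z)-P(z')\|\le\|z-z'\|$. Let

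$$D(x)=\{d:\ d^i\ge0\text{ if }x^i=l^i,\ \ d^i\le0\text{ if }x^i=u^i\}.$$

A point $\bar x\in\mathcal F$ is *Clarke–Jahn stationary* if, for every $d\in D(\bar x)$,

$$F^\circ(\bar x;d):=\limsup_{\substack{z\to\bar x,\ t\downarrow0\\ z,\ z+td\in\mathcal F}}\frac{F(z+td)-F(z)}t\ge0.$$

We state the algorithm as it is analyzed in [1], correcting evident misprints in the pseudocode there.

> **Algorithm DSN$_{simple}$**
>
> **Data.** $x_0\in\mathcal F$, $\tilde\alpha_0>0$, and unit vectors $d_0,d_1,\dots$
>
> For $k=0,1,\dots$:
>
> **Step 1.** Set $t=\tilde\alpha_k$. For $v=d_k$ and then $v=-d_k$, if $P(x_k+tv)$ is accepted with step $t$, go to Step 3.
>
> **Step 2.** Set $\alpha_k=0$, $\tilde\alpha_{k+1}=\theta\tilde\alpha_k$ and $x_{k+1}=x_k$, and end the iteration.
>
> **Step 3.** While $P(x_k+(t/\delta)v)$ is accepted with step $t/\delta$, replace $t$ by $t/\delta$. Then set $\alpha_k=\tilde\alpha_{k+1}=t$ and $x_{k+1}=P(x_k+tv)$.

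### 3.2.1 Convergence Analysis

The following is [1, Proposition 3.2.5], with no added hypothesis. As in the proof given there, density means that every unit vector is the limit of a subsequence.

**Proposition 3.2.1.** *Let $\{x_k\}$ be generated by Algorithm DSN$_{simple}$. If $x_k\to\bar x$ along an index set $K$, and $\{d_k\}_{k\in K}$ is dense in the unit sphere, then $\bar x$ is Clarke–Jahn stationary.*

*Proof.* The proof of Proposition 3.1.1 applies unchanged, so expansions terminate and $\alpha_k,\tilde\alpha_k\to0$. Every iteration rejects a point $z_k=P(x_k+t_kd_k)$ with $t_k\in\{\tilde\alpha_k,\alpha_k/\delta\}$. Thus $t_k\to0$. Also $t_k\ge\tilde\alpha_k\ge\theta^k\tilde\alpha_0$, so $\epsilon_k/t_k\to0$.

By positive homogeneity, it suffices to consider a unit vector $d\in D(\bar x)$. Pass to a subsequence of $K$ on which $d_k\to d$. Any bound toward which $d$ points is inactive at $\bar x$, so eventually $x_k+t_kd\in\mathcal F$. This point is fixed by $P$, whence $\|z_k-(x_k+t_kd)\|\le t_k\|d_k-d\|$. By (2.2) and Assumption 5,

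$$\frac{F(x_k+t_kd)-F(x_k)}{t_k}\ge-\gamma t_k-\frac{2L_f\epsilon_k}{t_k}-L_F\|d_k-d\|.$$

The right-hand side tends to zero, so $F^\circ(\bar x;d)\ge0$. □

# Chapter 4. Conclusions

Once the stepsizes are known to vanish, each convergence theorem follows from one difference quotient per direction, provided the oracle error is small relative to the step in that quotient. The projected method guarantees this by itself. The coordinate method does not, since truncation can shrink its steps faster than the tolerance decreases. Either change in Corollary 3.1.1 removes this obstruction and restores the full conclusion of [1, Proposition 3.1.3].
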